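# Fisher consistency of robust angle-based support vector machines: a short proof and the exact parameter range

Claude

*Autonomous unpublished manuscript*

**Abstract** Truncating the hinge loss limits the influence of outliers on a support vector machine. Zhang, Pham, Fu and Liu (Math. Program. 169, 2018) introduced two truncated losses for angle-based classification with $k$ classes. Their main theorem asserts that the first loss is Fisher consistent for all mixing weights $\gamma\in[0,1/2]$ and truncation locations $s\le0$, and that the second is Fisher consistent for $s\in[-1/(k-1),0]$. In this paper, we show that the first assertion is false for every $k\ge3$, so the theorem cannot be proved as stated. We then give a short proof of the theorem for every parameter value at which it is true. This covers the second assertion in full, and the first up to an explicit sharp threshold on $\gamma$. The threshold equals $1/k$ at the recommended truncation location, and equals $1/2$ when $s\le-(k-1)$. The proof bounds each loss from below by an affine function of clipped margins. It uses no outside result, and it also yields linear excess risk bounds.

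**Keywords** Angle-based classification · Excess risk bound · Fisher consistency · Truncated hinge loss

**Mathematics Subject Classification** 62H30 · 90C26

## 1 Introduction

Margin-based classifiers such as the Support Vector Machine (SVM, [2]) are trained by minimizing a surrogate for the misclassification rate. A basic question about a surrogate is whether its population minimizers predict a most probable class. This property is called Fisher consistency. For its general theory in multicategory problems, see [9,14].

With $k\ge3$ classes, the answer for the SVM depends on how the hinge loss is generalized. The Multicategory SVM (MSVM) of Lee et al. [5] is Fisher consistent, whereas that of Crammer and Singer [3] is not [6,9]. Liu [6] repaired inconsistent MSVMs by constraints or by truncation, and Wu and Liu [10] determined which truncations of the Crammer–Singer loss are consistent. Liu and Yuan [7] mixed two hinge losses with weights $\gamma$ and $1-\gamma$, and obtained consistency for $\gamma\le1/2$. Zhang et al. [12] carried this reinforced loss over to the angle-based framework of [11].

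Zhang, Pham, Fu and Liu [13] proposed two robust angle-based MSVMs, and their Theorem 1 states that both are Fisher consistent. The first truncates the reinforced loss. Their argument for it locates a minimizer by four successive proofs by contradiction, using a lemma from [11] to perturb pairs of margins. The second loss, written in terms of margins, is the loss of [10]. For this loss they first order the margins of a minimizer, and then rule out the origin.

In this paper, we replace these arguments by a direct comparison of an arbitrary margin vector with one explicit vector. The comparison also reveals that truncation can lower the threshold $1/2$ of [7,12]. **The first half of Theorem 1 in [13] is false as stated, and we therefore do not prove that statement.** We prove the theorem on exactly the set of parameters where it holds, and give counterexamples everywhere else. We are not aware of an earlier correction.

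Several ingredients come from earlier work. Our comparison vector is the known minimizer of the untruncated losses, whose conditional loss is affine on a simplex [5,7,12]. Clipping is a standard device for the binary hinge loss [8]. The parameter range for the second loss, including its sharpness, is due to [10]. Awasthi et al. [1] proved excess risk bounds for ramp losses, which correspond to $s=0$ in the second loss and to $s=\gamma=0$ in the first. What we add is the short argument by a global lower bound, and the exact threshold for the first loss.

Section 2 defines the losses. Section 3 states the results, and Sect. 4 works out two counterexamples. Section 5 contains concluding remarks, and the results of Sect. 3 are proved in the Appendix.

## 2 Methodology

We recall the angle-based framework in Sect. 2.1, and the two losses of [13] in Sect. 2.2.

### 2.1 Review of angle-based classification

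Let $k\ge2$, and let $\boldsymbol W_1,\dots,\boldsymbol W_k\in\mathbb R^{k-1}$ be unit vectors forming a regular simplex centered at the origin. A classification function $\boldsymbol f$ has margins $u_j=\langle\boldsymbol f(\boldsymbol x),\boldsymbol W_j\rangle$ at an input $\boldsymbol x$, and predicts a class with the largest margin. The $\boldsymbol W_j$ span $\mathbb R^{k-1}$ and sum to zero. Hence $\boldsymbol f(\boldsymbol x)\mapsto\boldsymbol u$ is a linear bijection onto
$$
U=\{\boldsymbol u\in\mathbb R^k:\ u_1+\dots+u_k=0\},
$$
and we may work with $\boldsymbol u$ throughout.

Fix $\boldsymbol x$, and write $P_j=\mathrm{pr}(Y=j\mid\boldsymbol X=\boldsymbol x)$. A class that maximizes $P_j$ is a Bayes class. The conditional loss of a surrogate $\phi$ is
$$
S(\boldsymbol u)=\sum_{y=1}^kP_y\,\phi(\boldsymbol u,y).
$$
We call $\phi$ *Fisher consistent* if, for every probability vector $\boldsymbol P$ and every minimizer $\boldsymbol u$ of $S$ over $U$, each class with the largest margin is a Bayes class. The definition in [13] speaks of "the" minimizer, and does not discuss ties. Example 2 below shows that no other convention on these two points rescues the statement made there.

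### 2.2 Robust angle-based support vector machines

Let $[z]_+=\max(z,0)$. Fix $s\le0$ and $\gamma\in[0,1]$, and put $c=1-s\ge1$. The losses (3) and (6) of [13] are defined there as differences of hinge functions. By the identity $[z]_+-[z-h]_+=\min\{[z]_+,h\}$ for $h\ge0$, they are
$$
\phi_1(\boldsymbol u,y)=\gamma\min\{[k-1-u_y]_+,\,(k-1)c\}+(1-\gamma)\sum_{j\ne y}\min\{[1+u_j]_+,\,c\}, \tag{1}
$$
$$
\phi_2(\boldsymbol u,y)=\min\{[1-M_y]_+,\,c\},\qquad M_y=u_y-\max_{j\ne y}u_j. \tag{2}
$$
Denote their conditional losses by $S_1$ and $S_2$. Theorem 1 of [13] asserts Fisher consistency of $\phi_1$ for $\gamma\in[0,1/2]$ and $s\le0$, and of $\phi_2$ for $s\in[-1/(k-1),0]$.

## 3 Statistical properties

In this section, we first state the consistency theorem, and then show that its parameter ranges cannot be enlarged.

As a margin moves from $-1$ to $k-1$, the two kinds of terms in (1) change in size by
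$$
a=\gamma\min\{k,(k-1)c\}\qquad\text{and}\qquad b=(1-\gamma)\min\{k,c\},
$$
respectively. Note that $a+b\ge1$. Consistency of $\phi_1$ is governed by the condition $a\le b$. This condition is equivalent to $\gamma\le\gamma^*(k,s)$, where
$$
\gamma^*(k,s)=
\begin{cases}
1/k, & -\frac1{k-1}\le s\le0,\\[4pt]
\dfrac{1-s}{k+1-s}, & -(k-1)\le s\le-\frac1{k-1},\\[8pt]
1/2, & s\le-(k-1).
\end{cases}
$$

**Theorem 1** *Let $k\ge2$ and $s\le0$. Let $\boldsymbol P$ be a probability vector, let $\boldsymbol u\in U$, and let $i$ be any class with $u_i=\max_ju_j$.*

*(a) If $0\le\gamma\le\gamma^*(k,s)$, then $S_1$ attains its minimum, and*
$$
S_1(\boldsymbol u)-\min_US_1\ \ge\ \frac bk\Big(\max_jP_j-P_i\Big),\qquad\text{where } b>0.
$$

*(b) If $-1/(k-1)\le s\le0$, then $S_2$ attains its minimum, and*
$$
S_2(\boldsymbol u)-\min_US_2\ \ge\ \frac ck\Big(\max_jP_j-P_i\Big).
$$

*In particular, $\phi_1$ and $\phi_2$ are Fisher consistent in these ranges.*

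Theorem 1 does not require a unique Bayes class. Taking expectations over $\boldsymbol X$ shows that the excess misclassification rate of any measurable $\boldsymbol f$ is at most $k/b$ times its excess $\phi_1$-risk in case (a). In case (b), it is at most $k/c$ times the excess $\phi_2$-risk.

The next theorem gives the converse.

**Theorem 2** *Let $k\ge3$ and $s\le0$. The loss $\phi_1$ is not Fisher consistent if $\gamma^*(k,s)<\gamma\le1$, and $\phi_2$ is not Fisher consistent if $s<-1/(k-1)$. In each case, two probability vectors with different unique Bayes classes share a minimizer of the conditional loss.*

Thus the assertion of [13] about $\phi_2$ holds in full. The assertion about $\phi_1$ holds for all $\gamma\in[0,1/2]$ if and only if $k=2$ or $s\le-(k-1)$. At the two truncation locations used in the experiments of [13], namely $s=0$ and $s=-1/(k-1)$, the correct condition for $k\ge3$ is $\gamma\le1/k$.

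One can recover the entire published range by bounding the margins from below, in the spirit of [6].

**Proposition 1** *If the conditional loss is minimized over $\{\boldsymbol u\in U: u_j\ge-1\text{ for all }j\}$, then $\phi_1$ is Fisher consistent for all $k\ge2$, $\gamma\in[0,1]$ and $s\le0$.*

## 4 Numerical examples

In this section, we give two counterexamples inside the range claimed in [13], both with strictly positive class probabilities. All decimals are exact. We use the bound
$$
S_1(\boldsymbol u)\ \ge\ a+\sum_{j=1}^kd_jq_j,\qquad d_j=b(1-P_j)-aP_j,\qquad q_j=\min\Big\{\Big[\frac{1+u_j}{k}\Big]_+,1\Big\}, \tag{3}
$$
which is proved at the start of the Appendix for all $\gamma\in[0,1]$ and $s\le0$.

### 4.1 A minimizer that predicts the wrong class

**Example 1** Take $k=3$, $\gamma=1/2$, the recommended location $s=-1/2$, and $\boldsymbol P=(0.45,0.40,0.15)$. Then $a=3/2$ and $b=3/4$, and (3) gives
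$$
S_1(\boldsymbol u)\ \ge\ 1.5-0.2625\,q_1-0.15\,q_2+0.4125\,q_3\ \ge\ 1.0875.
$$
At $\boldsymbol u=(2,3,-5)$, the losses for the three labels are $3/4$, $3/4$ and $3$, so $S_1(\boldsymbol u)=1.0875$. This vector is a global minimizer and predicts class 2, although the Bayes class is 1.

The example locates an error in the proof in [13]. The third step of that proof concludes that all margins of a minimizer are at least $-1$. Here every minimizer has $q_1=q_2=1$, so $u_1,u_2\ge2$ and $u_3\le-4$. The step asserts that the conditional loss falls when a small amount is moved from a margin in $(-1,k-1]$ to a margin below $-1$. After truncation, the terms that should fall can be flat. Indeed, moving a small $\varepsilon>0$ from $u_2$ to $u_3$ at $(2,2,-4)$ raises $S_1$ by $0.2\,\varepsilon$.

### 4.2 A unique minimizer that does not identify the Bayes class

In Example 1, some minimizers do predict class 1. The next example shows that the published statement fails even if one may choose the minimizer and the rule for breaking ties.

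**Example 2** Take $k=4$, $\gamma=1/2$, $s=-2$ and $\boldsymbol P=(0.49,0.48,0.02,0.01)$, so that $a=2$ and $b=3/2$. Put $n_j=[-1-u_j]_+$. The first minimum in (1) equals $4(1-q_y)+\min\{n_y,5\}$. The proof of (3) keeps only $4(1-q_y)$, so we may add $\frac12\sum_jP_j\min\{n_j,5\}$ to the right side of (3).

We have $\sum_jn_j=\sum_j[1+u_j]_+-4\ge4(q_1+q_2-1)$, and the last quantity is at most 4. Therefore
$$
\sum_jP_j\min\{n_j,5\}\ \ge\ 0.01\min\Big\{\sum_jn_j,\,5\Big\}\ \ge\ 0.04\,(q_1+q_2-1),
$$
and so
$$
S_1(\boldsymbol u)\ \ge\ 1.98-0.195\,q_1-0.16\,q_2+1.43\,q_3+1.465\,q_4\ \ge\ 1.625.
$$
Equality throughout forces $\boldsymbol q=(1,1,0,0)$, $n_3=0$ and $n_4=4$. Then $u_3=-1$, $u_4=-5$ and $u_1,u_2\ge3$, which gives $\boldsymbol u=(3,3,-1,-5)$. The losses at this vector are $3/2$, $3/2$, $5$ and $7$, so it attains $1.625$. It is therefore the unique minimizer.

By symmetry, the same vector is the unique minimizer for $(0.48,0.49,0.02,0.01)$. The two distributions have different Bayes classes, so no prediction rule based on the minimizer is correct for both.

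## 5 Discussion

In this paper, we determined when the two robust angle-based MSVMs of [13] are Fisher consistent. For each loss, the proof consists of one pointwise lower bound and one comparison. It needs no prior information on the existence, ordering or size of the margins of a minimizer.

The bound (3) also explains the threshold. If $a>b$, two of the coefficients $d_j$ can be negative. It then pays to give both classes a margin of at least $k-1$, and the minimizer no longer records which of them is more probable. For $k\ge3$ and $s\in[-1/(k-1),0]$, one should therefore take $\gamma\le1/k$ if Fisher consistency is wanted. Our results concern population losses only. We have not addressed the algorithms, the experiments or the separate generalization bound in [13].

## Appendix

Relabel the classes so that $P_1=\max_jP_j$, and let $\boldsymbol v=(k-1,-1,\dots,-1)\in U$. Write $\pi(z)=\min\{[z]_+,1\}$ for clipping to $[0,1]$, and note that $\pi(1-z)=1-\pi(z)$.

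**Proof of Theorem 1** (a) Put $z_j=(1+u_j)/k$ and $q_j=\pi(z_j)$, so that $\sum_jz_j=1$. For $h\ge0$ and real $z$, we have $[kz]_+\ge k\pi(z)$ and $h\ge h\pi(z)$. Hence
$$
\min\{[kz]_+,h\}\ \ge\ \min\{k,h\}\,\pi(z),
$$
with equality at $z=0$ and $z=1$. Apply this to the terms of (1), with $z=1-z_y$ in the first and $z=z_j$ in the others, to get
$$
\phi_1(\boldsymbol u,y)\ \ge\ a(1-q_y)+b\sum_{j\ne y}q_j .
$$
Averaging over $y$ gives (3), that is, $S_1(\boldsymbol u)\ge a+\sum_jd_jq_j$ with $d_j=b(1-P_j)-aP_j$. Equality holds at $\boldsymbol v$, where $\boldsymbol z=(1,0,\dots,0)$, so $S_1(\boldsymbol v)=a+d_1$. So far, $\gamma\in[0,1]$ is arbitrary.

Now assume $a\le b$, which implies $b>0$. We use three facts.

1. We have $0\le1-q_1\le\sum_{j\ne1}q_j$. Indeed, either some $q_j$ equals 1, or $q_j\ge z_j$ for all $j$. In both cases $\sum_jq_j\ge1$.
2. For $j\ne1$, we have $d_j-[d_1]_+\ge b(P_1-P_j)$. Indeed, $d_j-d_1=(a+b)(P_1-P_j)$. Also $d_j\ge b(1-2P_j)\ge b(P_1-P_j)$, because $a\le b$ and $P_1+P_j\le1$.
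3. We have $q_i\ge1/k$, because $z_i$ is the largest of $k$ numbers with sum 1.

Using these facts in order,
$$
\begin{aligned}
S_1(\boldsymbol u)-S_1(\boldsymbol v)
&\ge\sum_{j\ne1}d_jq_j-d_1(1-q_1)
\ \ge\ \sum_{j\ne1}\big(d_j-[d_1]_+\big)q_j\\
&\ge b\sum_{j=1}^k(P_1-P_j)q_j
\ \ge\ \frac bk(P_1-P_i).
\end{aligned}
$$
The right side is nonnegative for every $\boldsymbol u$. Hence $\boldsymbol v$ is a minimizer, and (a) follows.

(b) The hypothesis says that $1\le c\le k/(k-1)$, so $c\le2$. Put $q=\pi(M_i)$. Since $M_i\ge0$, we have $\phi_2(\boldsymbol u,i)=1-q$. For $y\ne i$, we have $M_y=u_y-u_i\le-M_i\le-q$, and hence
$$
\phi_2(\boldsymbol u,y)\ \ge\ \min\{1+q,c\}\ \ge\ 1-q+qc .
$$
Averaging over $y$ gives
$$
S_2(\boldsymbol u)\ \ge\ (1-q)+q\,c(1-P_i)\ \ge\ \min\{1,\,c(1-P_i)\}. \tag{4}
$$
Only $1\le c\le2$ has been used so far. At $\boldsymbol v/k$, we have $M_1=1$ and $M_y=-1$ for $y\ne1$, so $S_2(\boldsymbol v/k)=c(1-P_1)$. Since $1\ge c(1-1/k)$, (4) yields
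$$
S_2(\boldsymbol u)-S_2(\boldsymbol v/k)\ \ge\ c\min\{P_1-1/k,\ P_1-P_i\}\ \ge\ \frac ck(P_1-P_i),
$$
where the last step uses $P_1-1/k=\frac1k\sum_j(P_1-P_j)$. Hence $\boldsymbol v/k$ is a minimizer, and (b) follows.

In both parts, the inequality forces $P_i=P_1$ whenever $\boldsymbol u$ is a minimizer. This is Fisher consistency. □

**Proof of Theorem 2** Suppose first that $\gamma>\gamma^*(k,s)$, that is, $a>b$. Choose $p$ with $b/(a+b)<p<1/2$, and let $\boldsymbol P=(1-p,p,0,\dots,0)$. Then $d_1,d_2<0$, and $d_j=b\ge0$ for $j\ge3$. By (3), $S_1\ge a+d_1+d_2=b$ on $U$. Consider
$$
\boldsymbol u=(k-1,\ k-1,\ -k-1,\ \underbrace{-1,\dots,-1}_{k-3})\in U .
$$
It satisfies $\phi_1(\boldsymbol u,1)=\phi_1(\boldsymbol u,2)=b$, so it minimizes $S_1$. By symmetry, it is also a minimizer when $P_1$ and $P_2$ are exchanged, and this exchange changes the unique Bayes class.

Suppose next that $s<-1/(k-1)$, and put $c'=\min\{c,2\}$. Since $k\ge3$, we have $c'>k/(k-1)$. Let $P_1=1-1/c'>1/k$, and let the other probabilities be equal, so that class 1 is the unique Bayes class. The loss (2) is nondecreasing in $c$, so (4) applied with $c'$ gives
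$$
S_2(\boldsymbol u)\ \ge\ \min\{1,\,c'(1-P_1)\}=1=S_2(\boldsymbol 0)
$$
for every $\boldsymbol u\in U$. Thus $\boldsymbol 0$ is a minimizer for $\boldsymbol P$, and by symmetry for every permutation of $\boldsymbol P$. □

**Proof of Proposition 1** The vector $\boldsymbol v$ is feasible. For any feasible $\boldsymbol u$, the $z_j$ are nonnegative with sum 1, so $q_j=z_j$ and $\sum_jq_j=1$. If $u_i$ is a largest margin, then (3) gives
$$
S_1(\boldsymbol u)-S_1(\boldsymbol v)\ \ge\ \sum_j(d_j-d_1)q_j=(a+b)\sum_j(P_1-P_j)q_j\ \ge\ \frac{a+b}{k}(P_1-P_i).
$$
Hence $\boldsymbol v$ is a constrained minimizer, and every constrained minimizer has $P_i=P_1$. □
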